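# One Path per Region: Tight Bounds on the Encoders of Deep Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective piecewise-affine generator has a piecewise-affine inverse with one term for each of its $R$ latent regions. We determine how far a ReLU encoder can compress this formula. The cost of an encoder is its number of paths, which is at most $(N+1)^K$ for width $N$ and depth $K$. For any hidden network followed by a generic linear layer, we bound this cost from below by the Hilbert function of the tangent spaces of the hidden manifold. We deduce that almost every leaky-ReLU generator with nondecreasing hidden widths needs $R$ paths up to polylogarithmic factors, when its depth and output dimension are fixed. For one hidden layer of width $n$, latent dimension $S$ and output dimension $2S<D\le n$, the optimal cost is $\Theta_S((n/D)^S)$. The lower bounds are unconditional and allow arbitrary real encoder weights. They also give exponential bounded-depth lower bounds for sparse recovery and for converting between generators and normalizing flows.

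## 1. Introduction

A deep generative network (DGN) $G$ maps a latent vector $z\in\mathbb R^S$ to a sample $x\in\mathbb R^D$. Likelihood evaluation, autoencoding and compressed sensing all require the reverse map. Balestriero, Paris and Baraniuk (2020, Lemma 3) use the spline structure of an injective DGN to write this map explicitly. If $G(z)=A_\omega z+b_\omega$ on each region $\omega$ of a partition $\Omega$, then

$$G^{-1}(x)=\sum_{\omega\in\Omega}A_\omega^{+}(x-b_\omega)\,\mathbb 1_{\{x\in G(\omega)\}}.\tag{1}$$

Their density formula and their comparison of DGNs with normalizing flows rest on (1).

The sum can be enormous, but all of its terms are built from the same few weights. One may therefore hope for an encoder that computes it with an architecture resembling that of $G$. Such an encoder exists when every layer can be inverted separately. We show that this fails once the last hidden layer is substantially wider than the output. We make three contributions.

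**[C1]** We prove a *lower bound on the encoders of any piecewise-affine generator* with a generic last layer, in terms of the tangent spaces of its hidden manifold (Section 3.2). It also applies to *sparse recovery* (Section 3.3).

**[C2]** We show that *(1) is essentially optimal for almost every deep leaky-ReLU generator* with nondecreasing hidden widths, fixed depth and fixed output dimension (Section 4.1). An encoder as wide as the generator may need to be $S$ times as deep (Section 4.2).

**[C3]** For one hidden layer we find the *exact trade-off with the output dimension*: (1) can be compressed by a factor of order $D^S$ and no more (Section 5.1). We deduce that the choice between a generator and a *normalizing flow* affects size exponentially at bounded depth (Section 5.2).

## 2. Background

**Generators.** The latent domain $\mathcal Z\subset\mathbb R^S$ is a compact cube. We write

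$$G=VF,\qquad V\in\mathbb R^{D\times n},$$

where the hidden map $F:\mathcal Z\to\mathbb R^n$ is continuous piecewise affine (CPA). An output bias can be absorbed into the encoder, so we omit it. There is a finite set $\Omega$ of full-dimensional convex polytopes covering $\mathcal Z$, with $F(z)=J_\omega z+c_\omega$ on $\omega$. Thus $A_\omega=VJ_\omega$.

In a *leaky generator*, $F$ is a composition of $L$ hidden layers $h\mapsto\sigma(W_\ell h+\beta_\ell)$. Here $\sigma(s)=\max(s,\alpha s)$ for a fixed $0<\alpha<1$, and the widths satisfy $S\le n_1\le\dots\le n_L=n$. The *code* of $z$ lists the slopes $q_{\ell,i}\in\{\alpha,1\}$ of all units at $z$. The regions are the closures of the full-dimensional sets of constant code, and $R=|\Omega|$. On a region,

$$J_\omega=\operatorname{diag}(q_L)W_L\cdots\operatorname{diag}(q_1)W_1 .$$

**Encoders and paths.** An encoder architecture is a finite directed acyclic graph of ReLU units. Each unit applies ReLU to an affine function of the units it reads and, possibly, of the input $x$. The output is an affine function of $x$ and of some units.

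A *path* is a sequence of units in which the first reads $x$, each later one reads its predecessor, and the last is read by the output. The empty sequence counts as one path. With $K$ hidden layers of width at most $N$ and arbitrary skip connections, the number of paths satisfies

$$\Pi\le (N+1)^K.\tag{2}$$

Leaky-ReLU and absolute-value encoders are covered by doubling $N$.

**Definition 1.** An architecture *inverts* $G$ if
$$\inf_E\int_{\mathcal Z}\|E(G(z))-z\|\,dz=0,$$
where $E$ ranges over all choices of real weights. We denote by $\Pi^*(G)$ the least number of paths of such an architecture, or $\infty$ if there is none.

The infimum need not be attained, so our lower bounds cover diverging weights. Our upper bounds give encoders with $E(G(z))=z$ exactly.

**Earlier work on inversion.** Lei et al. (2019) invert expansive generators layer by layer and prove that inversion is NP-hard in general. Puthawala et al. (2020) characterize injective ReLU layers and use random projections to show that about $2S$ outputs suffice for injectivity. We use their projection idea. Xie (2026) determines the injectivity threshold of a Gaussian ReLU layer.

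The closest work is that of Pareek and Risteski (2021). They construct approximate encoders of polynomial size for smooth, strongly invertible generators. Assuming one-way permutations, they also exhibit a non-injective generator with no small encoder. None of these works gives an unconditional lower bound on the encoder of an injective generator. Depth separations for ReLU networks (Telgarsky, 2016; Safran, 2026) concern specially constructed functions, whereas our bounds hold for almost all weights.

## 3. A Lower Bound from the Tangent Spaces

In this section $F$ is an arbitrary CPA map. It may contain convolutions, pooling or skip connections. Only $V$ is generic.

### 3.1 From Encoders to Linear Systems

The slope of a ReLU network is a sum over its active paths (see, e.g., Choromanska et al., 2015). An encoder with few paths therefore has slopes that vary over $\Omega$ within a small space of functions. Let $\mathbf 1\in\mathbb R^S$ be the all-ones vector.

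**Lemma 1.** *Suppose that an architecture with $\Pi$ paths inverts $VF$. Then there are a space $U\subset\mathbb R^\Omega$, spanned by at most $\Pi$ functions with values in $\{0,1\}$, and a vector of functions $r\in U^D$ such that*

$$r(\omega)^{T}VJ_\omega=\mathbf 1^{T}\qquad\text{for all }\omega\in\Omega.\tag{3}$$

(Proof in Appendix A.1.)

There are only finitely many such spaces $U$. A space that works for one generic $V$ must then work for all nearby matrices.

**Lemma 2.** *There is a nonzero polynomial $\Phi$, depending only on $F$, with the following property. Let $U$ be spanned by $\{0,1\}$-valued functions. If $\Phi(V_0)\ne0$ and (3) has a solution in $U^D$ at $V_0$, then it has a solution $r_V\in U^D$ that depends smoothly on $V$ near $V_0$.* (Proof in Appendix A.2.)

Since $U$ is a fixed linear space, all derivatives of $r_V$ with respect to $V$ also lie in $U^D$.

### 3.2 The Hilbert Function Bound

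**Definition 2.** Let $\mathcal T=\bigcup_\omega\operatorname{range}(J_\omega)\subset\mathbb R^n$ be the union of the tangent spaces of the hidden manifold. Its *Hilbert function* $H_F(k)$ is the dimension of the space of homogeneous polynomials of degree $k$ restricted to $\mathcal T$.

**Theorem 1.** *For every CPA map $F$, every $V$ outside the zero set of a nonzero polynomial, and every $k\ge0$,*

$$\Pi^*(VF)\ \ge\ H_F(k)\Big/\binom{D+k}{k+1}.$$

(Proof in Appendix A.3.)

When $D>S$, equation (3) leaves $r(\omega)$ largely undetermined, so the slopes of the encoder cannot simply be computed. We instead move $V$ in directions along which this freedom has no effect. Take a tangent vector $t=J_\omega\xi$ and its image $a=Vt$. Replacing $V$ by $V+ay^T$ only rescales $a$, by the factor $1+\langle y,t\rangle$. Hence, for small $y\in\mathbb R^n$,

$$\big\langle r_{V+ay^{T}}(\omega),\,a\big\rangle=\frac{\langle\mathbf 1,\xi\rangle}{1+\langle y,t\rangle}.\tag{4}$$

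The Taylor coefficients on the right contain all monomials in the $n$ coordinates of $t$. Those on the left involve only $U$ and monomials in the $D$ coordinates of $a$. Comparing dimensions gives the theorem. Counting dimensions of spaces of derivatives is a classical method in arithmetic circuit complexity (Nisan and Wigderson, 1997). Here the derivatives are taken in the generator's weights.

### 3.3 Application: Sparse Recovery

We can read $V$ as a measurement matrix and $F$ as a signal model. The proof uses only the list of affine pieces of $F$, so it also covers sparse vectors.

**Corollary 1.** *Let $n\ge D+S$. For almost every $V\in\mathbb R^{D\times n}$, any ReLU network that recovers every $S$-sparse $h\in[0,1]^n$ from $Vh$ has at least $\frac1D\big(\frac n{D+S}\big)^S$ paths.* (Proof in Appendix A.3.)

Bamberger, Heckel and Krahmer (2023) show that two hidden layers suffice for approximate sparse recovery. By (2), exact recovery with $n\ge2(D+S)$ needs width $(2^S/D)^{1/K}-1$ at depth $K$.

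## 4. Deep Generators Need One Path per Region

We now evaluate the bound for deep leaky generators and construct an encoder that nearly attains it.

### 4.1 Matching Bounds

Although adjacent regions share most of their parameters, their tangent directions are separated by polynomials of low degree.

**Lemma 3.** *For almost all $W_1,\dots,W_L$ and all biases, a leaky generator satisfies $H_F(k)\ge R/2^L$ for $k=(2^L-1)\lfloor\log_2R\rfloor$.* (Proof in Appendix A.4.)

In the other direction, the discontinuous indicators in (1) can be replaced by a standard exact-penalty construction.

**Lemma 4.** *For $j=1,\dots,M$, let $\Lambda_j:\mathbb R^D\to\mathbb R^S$ be affine, and let $\rho_j$ be a sum of $m_j$ ReLUs of affine functions. Suppose that for every $z\in\mathcal Z$:*

1. *$\rho_j(G(z))=0$ for some $j$;*
2. *$\rho_j(G(z))=0$ implies $\Lambda_j(G(z))=z$.*

*Then $G$ has an exact encoder with at most $2S\sum_j(m_j+1)$ paths.* (Proof in Appendix A.5.)

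**Theorem 2.** *Let $D\ge2S+1$. For almost all weights and biases, a leaky generator is injective and*

$$\frac{R}{2^{LD}\,(\log_2 2R)^{D-1}}\ \le\ \Pi^*(G)\ \le\ 2SR\,(3D+\log_2R).$$

(Proof in Appendix A.6.)

Here $R$ is the number of regions of the individual generator, not the maximum over its architecture. For fixed $L$ and $D$, neither weight sharing nor the freedom to choose the encoder off the manifold improves on (1) by more than a polylogarithmic factor. This remains true when $\alpha$ is arbitrarily close to $1$, where $G$ is nearly linear.

### 4.2 Application: Encoder Depth

**Corollary 2.** *Fix $S$, $L$ and $D\ge2S+1$, let $\mathcal Z=[0,1]^S$, and let all hidden widths equal $n\to\infty$. There is a nonempty open set of parameters in which almost every generator is injective and satisfies $\Pi^*(G)\ge n^{SL-o(1)}$. An encoder of depth $K$ then needs width $n^{SL/K-o(1)}$. In particular, an encoder of width $O(n)$ needs at least $SL$ hidden layers.* (Proof in Appendix A.7.)

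Comparing numbers of regions cannot give this conclusion. An encoder with only $L$ layers of width $n$ can already have order $n^{DL}$ regions (Montúfar et al., 2014), far more than the generator.

## 5. The Effect of the Output Dimension

Theorem 2 is tight for fixed $D$. We now let $D$ grow and determine how much the additional outputs help.

### 5.1 The Exact Trade-off for One Hidden Layer

Let $G(z)=V\sigma(Wz+\beta)$. We assume *general position*: any $S$ rows of $W$ are independent, and no $S+1$ of the $n$ hyperplanes $\langle w_i,z\rangle+\beta_i=0$ meet. We take $\mathcal Z$ large enough to contain all vertices of this arrangement in its interior. Then $R=\sum_{j\le S}\binom nj$.

**Theorem 3.** *Fix $W,\beta$ in general position. For almost every $V$, the following hold.*

*(a) If $1\le k\le\min(S,n-D)$, then $\displaystyle\Pi^*(G)\ge\frac1D\Big(\frac n{D+k}\Big)^k$.*

*(b) If $D\ge2S+1$ and $n\ge\max(D,3S)$, then*

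$$S^{-2S}\Big(\frac nD\Big)^S\ \le\ \Pi^*(G)\ \le\ C_S\Big(\frac nD\Big)^S,$$

*where $C_S$ depends only on $S$.* (Proof in Appendix A.8.)

The upper bound improves on (1) because one affine map can invert $G$ on a whole cell crossed by up to $D/2$ hyperplanes. The lower bound shows that no other construction does better.

Part (a) locates a transition at $n=D$. If $n\le D$, we can invert $V$, $\sigma$ and $W$ in turn, so $\Pi^*(G)\le n+1$. If instead $D\le(1-\delta)n$ and $S\ge\delta n$ for a fixed $\delta>0$, then $k=\lfloor\delta n/2\rfloor$ gives $\Pi^*(G)\ge e^{\Omega(n)}$.

The bound is already large at ordinary sizes. For $S=100$, $D=784$ and $n=4096$ it exceeds $10^{63}$, so an encoder with six hidden layers needs width above $10^{10}$.

### 5.2 Application: Generators versus Normalizing Flows

Balestriero et al. (2020, Section 5.2) describe the choice between modeling $z\mapsto x$ and modeling $x\mapsto z$ as a trade between fast sampling and fast likelihoods. At bounded depth it also determines which distributions have a small exact model.

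Let $D=S$ and $n\ge2S$. For $V$ near $W^T$, every $V\operatorname{diag}(q)W$ has a positive definite symmetric part. The map $G$ of Section 5.1 is then strongly monotone, and hence a bijection of $\mathbb R^S$.

**Corollary 3.** *Let $Z\sim\mathcal N(0,I_S)$. For almost every such $V$, a bijective ReLU network $E$ has at least $\frac1S(\frac n{2S})^S$ paths if either*

1. *$E(G(Z))$ is standard Gaussian, or*
2. *$E(Z)$ has the law of $G^{-1}(Z)$.*

(Proof in Appendix A.9.)

Thus the law of $G(Z)$ has a small generator but no small shallow flow. The law of $G^{-1}(Z)$ has a small flow but no small shallow bijective generator.

### 5.3 On the Scope of the Bounds

An architecture with too few paths has a strictly positive error floor, but we do not estimate that floor. Small approximate encoders, such as those of Pareek and Risteski (2021), are therefore compatible with our results. Tightness refers to the number of paths, and the encoders that attain our upper bounds are deep. We do not claim a superpolynomial lower bound on the number of units at unrestricted depth.

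---

# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 1

Let $E_j$ be encoders with the given architecture whose errors tend to zero, and let $e_j$ be the sum of the outputs of $E_j$. Freeze the on/off state $\kappa$ of all encoder units, counting a zero preactivation as off. Then $e_j$ is affine, with gradient $\sum_p\chi_p(\kappa)y_{j,p}$. Here $p$ ranges over paths, $\chi_p(\kappa)\in\{0,1\}$ indicates that all units of $p$ are on, and $y_{j,p}\in\mathbb R^D$ does not depend on $\kappa$.

For each $\omega$, the set of $z\in\omega$ for which $G(z)$ produces a given state is convex. Choose a state $\kappa_j(\omega)$ whose set has the largest volume. There are finitely many states and regions, so after passing to a subsequence, $\kappa_j(\omega)=\kappa(\omega)$ is independent of $j$. Put

$$U=\operatorname{span}_p\{\omega\mapsto\chi_p(\kappa(\omega))\},\qquad r_j(\omega)=\sum_p\chi_p(\kappa(\omega))\,y_{j,p}.$$

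The chosen convex sets lie in a fixed cube and have volume bounded below. They therefore contain balls of a fixed radius. On these balls, $e_j(G(z))-\langle\mathbf 1,z\rangle$ is affine and its $L^1$ norm tends to zero. Hence its slope $r_j(\omega)^TVJ_\omega-\mathbf 1^T$ tends to zero.

The linear map $r\mapsto(r(\omega)^TVJ_\omega)_\omega$ on the finite-dimensional space $U^D$ has closed image. So (3) has a solution. ∎

### A.2 Proof of Lemma 2

In a basis of $U$, equation (3) is a linear system $C_U(V)y=e$ whose matrix is linear in $V$. For each of $C_U(V)$ and $[C_U(V)\mid e]$, choose a minor of largest order that is not the zero polynomial, with the empty minor equal to $1$. Let $\Phi$ be the product of these minors over the finitely many spaces $U$.

If $\Phi(V_0)\neq0$, both ranks are constant near $V_0$. If the system is solvable at $V_0$, the two ranks agree, so it is solvable nearby. Cramer's rule on the chosen submatrix of $C_U(V)$, with the other unknowns set to zero, gives a smooth solution. ∎

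### A.3 Proofs of Theorem 1 and Corollary 1

Let $\Phi(V)\ne0$, and suppose that an architecture with $\Pi$ paths inverts $VF$. Take $U$ and $r$ from Lemmas 1 and 2. Write $r_d$ for the $d$-th coordinate of $r$, and $\partial_{d,i}=\partial/\partial V_{di}$.

For $(\omega,\xi)\in\Omega\times\mathbb R^S$, put $t=J_\omega\xi$ and $a=Vt$. Apply (3) at the matrix $V+ay^T$ and multiply by $\xi$. Since $(V+ay^T)t=(1+\langle y,t\rangle)a$, this gives (4) for small $y$. Differentiating in $y_{i_1},\dots,y_{i_k}$ at $y=0$ yields

$$\sum_{d_0,\dots,d_k}a_{d_0}a_{d_1}\cdots a_{d_k}\,\big(\partial_{d_1,i_1}\cdots\partial_{d_k,i_k}r_{d_0}\big)(\omega)=(-1)^kk!\,\langle\mathbf 1,\xi\rangle\,t_{i_1}\cdots t_{i_k}.$$

All derivatives are evaluated at the same matrix $V$. Regard both sides as functions of $(\omega,\xi)$.

The left side lies in the span of the products of an element of $U$ with a monomial of degree $k+1$ in $a$. This span does not depend on $i_1,\dots,i_k$, and its dimension is at most $\Pi\binom{D+k}{k+1}$.

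The functions $t_{i_1}\cdots t_{i_k}$ span a space of dimension $H_F(k)$. They are polynomial in $\xi$ for each $\omega$, so multiplication by $\langle\mathbf 1,\xi\rangle$ preserves this dimension. Therefore $H_F(k)\le\Pi\binom{D+k}{k+1}$. ∎

For Corollary 1, let $\Omega$ contain one copy of $[0,1]^S$ for each support of size $S$, and let $J_\omega$ be the corresponding coordinate embedding. The sum of the decoder's outputs equals $\langle\mathbf 1,z\rangle$ on each copy. This is the only property of the network used in A.1, so the proof above applies.

A monomial of degree $S$ involves at most $S$ variables. Hence no nonzero form of degree $S$ vanishes on all $S$-sparse vectors, and $H(S)\ge\binom nS$. We conclude by taking $k=S$ in

$$\binom nk\Big/\binom{D+k}{k+1}=\frac{k+1}D\cdot\binom nk\Big/\binom{D+k}k\ \ge\ \frac1D\Big(\frac n{D+k}\Big)^k,\qquad n\ge D+k.\tag{5}$$
∎

### A.4 Proof of Lemma 3

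**Interpolation.** Let $X$ be a finite set of points on which every coordinate takes at most $m$ values. We claim that every function on $X$ is a polynomial of degree at most $(m-1)\lfloor\log_2|X|\rfloor$.

We use the usual halving argument. Choose a nonconstant coordinate and restrict to its least frequent value. This at least halves the set, and the indicator of the restriction is a univariate polynomial of degree at most $m-1$. After at most $\lfloor\log_2|X|\rfloor$ steps, the product of these polynomials is the indicator of one point. Remove that point and repeat. The resulting polynomials have a triangular evaluation matrix with unit diagonal, which proves the claim.

**Reduction to one choice of weights.** Fix any set $Q$ of $R$ codes. For $q\in Q$, put
$$t(q)=\operatorname{diag}(q_L)W_L\cdots\operatorname{diag}(q_1)W_1e_1.$$
Consider the matrix that evaluates the monomials of degree $k$ at the points $t(q)$. Its entries are polynomial in the weights. If it has rank at least $R/2^L$ for one choice of weights, then it does for almost all choices. That one choice need not realize the codes $Q$.

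There are finitely many sets $Q$, so almost all weights work for all of them simultaneously. When $Q$ is the set of realized codes, the points $t(q)$ lie in $\mathcal T$, and the rank is at most $H_F(k)$. It therefore suffices to find one good choice of weights for each $Q$.

**The choice.** Select $Q'\subset Q$ of size at least $R/2^L$ on which $(q_{1,1},\dots,q_{L,1})$ is constant. Let the first column of $W_1$ be $(1,\tau_1,\dots,\tau_1)^T$. For $\ell\ge2$, let the first row of $W_\ell$ be $e_1^T$. Let its row $i\ge2$ be $\tau_\ell e_1^T+e_i^T$, omitting the last term if $i>n_{\ell-1}$.

Then $t_1=\prod_\ell q_{\ell,1}$ is a nonzero constant on $Q'$. Since the widths are nondecreasing, for $i\ge2$ we have

$$t_i=\sum_{\ell:\,n_\ell\ge i}\tau_\ell\prod_{j<\ell}q_{j,1}\prod_{j\ge\ell}q_{j,i}.$$

On $Q'$ this takes at most $2^L$ values. For generic $\tau$, its value determines the coefficient of each $\tau_\ell$. Since $\alpha\ne0$, these coefficients determine all the $q_{\ell,i}$.

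The points $(t_2,\dots,t_n)$ are therefore distinct on $Q'$. By the interpolation claim, polynomials of degree at most $k$ in these coordinates give all functions on $Q'$. Homogenizing with $t_1$ shows that the rank is at least $|Q'|$. ∎

### A.5 Proof of Lemma 4

Subdivide $\mathcal Z$ into finitely many polytopes on which $G$ and all the $\rho_j\circ G$ are affine. By condition 2, there is $\lambda>0$ such that

$$\|\Lambda_j(G(z))-z\|_\infty\le\lambda\rho_j(G(z))$$

at every vertex and for every $j$. On each polytope the left side is convex and the right side is affine, so the inequality holds throughout $\mathcal Z$.

Fix an output coordinate $s$, and put $f_j=[\Lambda_j]_s-\lambda\rho_j$. Then $f_j(G(z))\le z_s$, with equality for some $j$ by condition 1. Thus $z_s=\max_jf_j(G(z))$.

Set $u_1=0$ and $u_j=\operatorname{ReLU}(u_{j-1}+f_{j-1}-f_j)$. By induction, $f_j+u_j=\max_{i\le j}f_i$, so we output $f_M+u_M$. One path starts at each of $u_2,\dots,u_M$, and at most two start at each unit of each $\rho_j$. Using separate copies for the $S$ coordinates gives at most $1+S(M-1+2\sum_jm_j)$ paths, which is within the stated bound. ∎

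### A.6 Proof of Theorem 2

All exceptional sets below are defined by rank or polynomial conditions, so Fubini's theorem lets us combine them.

**Injectivity.** For almost all weights, every $W_\ell$ has full column rank, so $F$ is injective. The differences $F(z)-F(z')$ lie in finitely many subspaces of dimension at most $2S+1$. Almost every $V$ is injective on each of them, so $G$ is injective.

**Lower bound.** Take $k$ from Lemma 3. Then $k+2\le2^L\log_22R$, and $\binom{D+k}{k+1}\le(k+2)^{D-1}$. Theorem 1 gives the stated bound.

**Counting facets.** Freeze a code, so that all preactivations are affine in $z$. For almost all biases, none vanishes identically and no two vanish on the same hyperplane. Indeed, given two units, the bias of the later one (or of either, within one layer) shifts its own preactivation and leaves the other unchanged.

Consider a facet of a region that is not in the boundary of $\mathcal Z$. At a generic point of it, exactly one preactivation vanishes. The region across the facet therefore has a code that differs in exactly that entry. Different facets of a region correspond to different entries.

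The degrees in any $R$-vertex subgraph of a hypercube sum to at most $R\log_2R$ (Harper, 1964). Including boundary facets, the regions thus have at most $R(2S+\log_2R)$ facets in total.

**Upper bound.** Write $\omega=\{z:\varphi(z)\le0\text{ for all }\varphi\in\mathcal F_\omega\}$, with one affine function per facet. Put

$$\Lambda_\omega(x)=A_\omega^+(x-Vc_\omega),$$
$$\rho_\omega(x)=\|A_\omega\Lambda_\omega(x)+Vc_\omega-x\|_1+\sum_{\varphi\in\mathcal F_\omega}\operatorname{ReLU}\big(\varphi(\Lambda_\omega(x))\big).$$

The function $\rho_\omega$ vanishes on $G(\omega)$. Conversely, $\rho_\omega(x)=0$ implies $\Lambda_\omega(x)\in\omega$ and $G(\Lambda_\omega(x))=x$. Since $G$ is injective, Lemma 4 applies with $m_\omega=2D+|\mathcal F_\omega|$. Using $2S+1\le D$, we obtain at most $2SR(3D+\log_2R)$ paths. ∎

### A.7 Proof of Corollary 2

We use the folding construction of Montúfar et al. (2014). Let $p=\lfloor n/(2S)\rfloor$. The sawtooth that maps each of $p$ equal subintervals of $[0,1]$ onto $[0,1]$ is a linear combination of $p$ ReLUs. Each ReLU is realized by two leaky units, because
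$$\operatorname{ReLU}(s)=\frac{\sigma(s)+\alpha\sigma(-s)}{1-\alpha^2}.$$

Apply this sawtooth $L$ times to every latent coordinate, giving unused units the constant preactivation $1$. The centers of the $p^{SL}$ resulting boxes have distinct codes, and no preactivation vanishes at them. Hence $R\ge p^{SL}$ on an open set of parameters. Since $R/(\log_22R)^{D-1}$ is increasing for large $R$, Theorem 2 and (2) give the result. ∎

### A.8 Proof of Theorem 3

Let $v_i$ be the columns of $V$, and let $p_i(z)=\langle w_i,z\rangle+\beta_i$. For $T\subset\{1,\dots,n\}$, let $q_T=\prod_{i\in T}q_i$, regarded as a function on $\Omega$.

**Independence.** For each $k\le S$, the functions $q_T$ with $|T|=k$ are linearly independent. To see this, choose an interior point of $\mathcal Z$ that lies on exactly the hyperplanes indexed by $T$. Take the alternating sum over the $2^k$ regions around it. This sends $q_T$ to $(1-\alpha)^k\ne0$, and it sends every other $q_{T'}$ with $|T'|=k$ to zero.

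**Part (a).** Choose $\xi$ with $\langle w_i,\xi\rangle\ne0$ for all $i$. The coordinates of $J_\omega\xi$ are $q_i(\omega)\langle w_i,\xi\rangle$, so $H_F(k)\ge\binom nk$. Apply Theorem 1 and (5).

**Lower bound in (b).** Theorem 1 loses a factor of order $D$ here, which a different derivative identity recovers. Take $U$ and $r$ from Lemmas 1 and 2. Fix $T=\{i_1,\dots,i_S\}$, let $\xi_1,\dots,\xi_S$ be the basis dual to $w_{i_1},\dots,w_{i_S}$, and put $a_s=A_\omega\xi_s$.

The derivative $\partial_{d,i_j}a_s$ equals $q_{i_s}e_d$ if $j=s$, and is zero otherwise. By (3), $\langle r,a_s\rangle$ does not depend on $V$. Differentiating gives

$$\sum_{d'}[a_s]_{d'}\,\partial_{d,i_s}r_{d'}=-q_{i_s}r_d .$$

Since $a_s$ does not depend on the columns $v_{i_j}$ with $j\ne s$, this identity also holds for any derivative of $r$ in those columns. Apply it for $s=1,\dots,S$, summing successively over $d_0,\dots,d_{S-1}$. We obtain

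$$\sum_{d_0,\dots,d_{S-1}}[a_1]_{d_0}\cdots[a_S]_{d_{S-1}}\ \partial_{d_1,i_1}\cdots\partial_{d_S,i_S}r_{d_0}=(-1)^Sq_T\,r_{d_S}.$$

The vectors $\xi_s$ do not depend on $\omega$. Hence every $q_Tr_d$ lies in the span of the products of an element of $U$ with a monomial of degree $S$ in the entries of $A_\omega$. This span is independent of $T$ and has dimension at most $\Pi(DS)^S$.

By (3), $r(\omega)\ne0$ for all $\omega$. So some fixed linear combination $f$ of the $r_d$ vanishes nowhere on $\Omega$. The functions $q_Tf$ are then independent, and
$$\Pi(DS)^S\ge\binom nS\ge(n/S)^S.$$

**Upper bound in (b): the cells.** We use the cutting lemma (Chazelle and Friedman, 1990). It states that, given $n$ hyperplanes and $1<u\le n$, the space $\mathbb R^S$ can be covered by $O_S(u^S)$ closed, full-dimensional convex cells, each with interior meeting at most $n/u$ of the hyperplanes.

If $D\ge6S$, take $u=2n/D$. If $D<6S$, take the regions themselves as cells. In both cases there are $O_S((n/D)^S)$ cells, and the set $I$ of hyperplanes meeting the interior of a cell satisfies

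$$|I|+2S+1\le D,\qquad n-|I|\ge3S.$$

**One affine inverse per cell.** Fix a cell $C$. For $i\notin I$, let $\bar q_i$ be the slope of unit $i$ on its interior. Define the affine map $g(z')=\sum_{i\notin I}\bar q_ip_i(z')v_i$ on $\mathbb R^S$. Modulo $\operatorname{span}\{v_i:i\in I\}$,

$$G(z)-g(z')\equiv\sum_{i\notin I}\big(q_i(z)p_i(z)-\bar q_ip_i(z')\big)v_i .$$

The coefficient vector lies in one of finitely many subspaces of dimension at most $2S+1$, which are supported outside $I$ and independent of $V$. Since $|I|+2S+1\le D$, almost every $V$ is injective on the sum of each such subspace with $\mathbb R^I$. There is then a linear map $P:\mathbb R^D\to\mathbb R^{2S+1}$ that kills $v_i$ for $i\in I$ and makes $PV$ injective on each subspace.

We claim that

$$PG(z)=Pg(z')\quad\Longrightarrow\quad z=z'.\tag{6}$$

The hypothesis forces all the coefficients to vanish. So for every $i\notin I$, we have $p_i(z')=\tau p_i(z)$ for some $\tau\in\{1,\alpha,1/\alpha\}$. If $\tau\ne1$, hyperplane $i$ passes through the point $(z'-\tau z)/(1-\tau)$. By general position, this accounts for at most $2S$ indices. At least $S$ indices therefore satisfy $\langle w_i,z-z'\rangle=0$, which proves (6).

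On $C$ we have $PG=Pg$, so (6) shows that the affine map $Pg$ is injective. Its image is the zero set of an affine map $\Gamma:\mathbb R^{2S+1}\to\mathbb R^{S+1}$. Let $\Lambda_C$ be $P$ followed by an affine left inverse of $Pg$, and let $\rho_C(x)=\|\Gamma(Px)\|_1$.

The function $\rho_C$ vanishes on $G(C)$, and (6) gives condition 2 of Lemma 4. That lemma, with $m_C=2(S+1)$, completes the proof. ∎

### A.9 Proof of Corollary 3

We first show that a CPA bijection $\Psi$ preserving the standard Gaussian is an orthogonal linear map. This is a simple case of the rigidity used by Kivva et al. (2022).

On a full-dimensional piece where $\Psi(z)=Bz+c$, the change of variables formula gives
$$\|Bz+c\|^2-\|z\|^2=2\log|\det B|.$$
Hence $B^TB=I$ and $c=0$. The orthogonal maps on two pieces sharing a facet agree on a hyperplane. They are therefore equal or differ by the reflection in that hyperplane. A reflection would identify points on opposite sides of the facet, contradicting injectivity. So $\Psi$ is a single orthogonal map $O$.

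In case 1, $E\circ G=O$, so $O^TE$ inverts $G$. In case 2, $G\circ E=O$, so $x\mapsto E(O^Tx)$ inverts $G$. Neither modification changes the number of paths. Theorem 3(a) with $D=k=S$ gives the bound. ∎

## References

- Balestriero, R., Paris, S., and Baraniuk, R. G. Max-affine spline insights into deep generative networks. arXiv:2002.11912, 2020.
- Bamberger, S., Heckel, R., and Krahmer, F. Approximating positive homogeneous functions with scale invariant neural networks. arXiv preprint, 2023.
- Chazelle, B. and Friedman, J. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10, 1990.
- Choromanska, A., Henaff, M., Mathieu, M., Ben Arous, G., and LeCun, Y. The loss surfaces of multilayer networks. *AISTATS*, 2015.
- Harper, L. H. Optimal assignments of numbers to vertices. *J. SIAM*, 12, 1964.
- Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044, 2022.
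- Lei, Q., Jalal, A., Dhillon, I. S., and Dimakis, A. G. Inverting deep generative models, one layer at a time. arXiv:1906.07437, 2019.
- Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- Nisan, N. and Wigderson, A. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.
- Pareek, D. and Risteski, A. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652, 2021.
- Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. arXiv:2006.08464, 2020.
- Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Xie, X. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.
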